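# A Sharp Correlation Threshold for Identifying Large Supports, Attained Asymptotically by Balanced Coprime Arrays

Claude

*Autonomous unpublished manuscript*

***Abstract*—An array of $M$ sensors can identify on the order of $M^2$ sources from its covariance matrix, and Pal and Vaidyanathan showed that this survives sufficiently weak cross correlation. We determine how weak it must be for large supports, including the leading constant. Suppose that at most $s$ of $N$ grid directions are active, each with power at least 1, that the cross correlations have modulus at most $\rho$, and that the covariance is known exactly. We prove that, as $s/(M+N/\sqrt M)\to\infty$, no $M\times N$ matrix identifies every support beyond $\rho=(1/8+o(1))M^2/N^2$. Explicit matrices attain this value whenever $N\le M(M-1)$. We also show that the coprime array with parameters $P,Q$, on a grid of $PQ$ directions with no restriction on the support, has threshold exactly $1/(2PQ-P-Q)$. Hence, when $Q/P\to1$ and $s/M^{3/2}\to\infty$, it is asymptotically optimal among all complex matrices of its size.**

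***Keywords*—Support Recovery, Correlated Sources, Coprime Arrays, Khatri-Rao Product, Lewis Weights.**

## I. Introduction

In spatial spectrum sensing, $M$ sensors observe $y=Ax$. The columns $a_1,\dots,a_N$ of $A\in\mathbb C^{M\times N}$ represent candidate directions, and the task is to find the active entries of the random vector $x$. Under unrestricted correlation, uniqueness can be guaranteed only for fewer sources than sensors [2]. For uncorrelated sources, nested and coprime arrays identify order $M^2$ sources from the covariance of $y$ [3]–[5].

Pal and Vaidyanathan [1] studied the situation in between. Let $p^{min}$ be the smallest source power and $\rho^{max}$ the largest modulus of a cross correlation. Their Corollary 1 identifies $s$ sources if $A_{KR}=A^*\odot A$ has Kruskal rank above $2s$ and
$$\frac{\rho^{max}}{p^{min}}<\frac{\sigma^{min}_{2s}(A_{KR})}{2\sqrt{s^2-s}\,\big(\sigma_s^{max}(A)\big)^2}.\tag{1}$$
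Here $\sigma_k^{min}$ and $\sigma_k^{max}$ are the extreme singular values over submatrices with $k$ columns. For unit norm columns, the numerator is at most 1 and $(\sigma_s^{max})^2\ge s/M$. Thus (1) certifies at most about $M/(2s^2)$, which has order $M^{-3}$ when $s$ has order $M^2$.

Later work developed the uncorrelated theory [6], [7] and proved restricted isometry and robust recovery results for Khatri-Rao products [8], [9]. No singular value estimate inserted into (1) can remove the cap just described. We know of no published converse for this problem that applies to every matrix.

In this paper we find the best possible replacement for (1) when the support is large. For $M+N/\sqrt M\ll s\le N\le M(M-1)$, the optimal threshold is
$$\Big(\frac18+o(1)\Big)\frac{M^2}{N^2}.$$
The main work is the converse with the constant $1/8$. It rests on a fact about arbitrary wide matrices: some two columns can be written, in terms of the others, as a shared part plus private parts. The parts use essentially disjoint columns. Their coefficients are at most about $\theta M/N$ and $(1-\theta)M/N$, respectively, for some $\theta\ge1/2$. Cross correlations of size $\frac12\theta(1-\theta)M^2/N^2$ can then hide the move of a source from one of the two columns to the other. In a coprime array, $\theta$ corresponds to the fraction of sensors in the larger subarray.

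Several ingredients are borrowed. Multiplying the beams of two coprime subarrays comes from [4], and graph matrices were used for covariance sketching in [10]. Lemma 1 is the reweighting lemma of Cohen et al. [11], and Lemma 2 is a truncated form of Lewis's change of density [12]. Our decomposition is in the spirit of sunflowers [13], the Brezis–Lieb lemma [14], and Hoffman's use of Ramsey's theorem to find line graph structure [15].

## II. Correlation Tolerance: Problem Formulation

A *scene* is a positive semidefinite matrix $R=\mathrm E(xx^H)$ whose nonzero diagonal entries $p_i$ are at least 1. Its support is $\{i:p_i>0\}$, and its rows and columns outside the support vanish. The receiver knows $R_{yy}=ARA^H$ exactly. The lower bound on the powers and the upper bound on the correlations are also known, as the error bound is in [1].

*Definition 1:* For $s\le N$, the *tolerance* $\rho_s(A)$ is the supremum of those $\rho\ge0$ with the following property. Any two scenes with at most $s$ sources, off-diagonal entries of modulus at most $\rho$, and the same $R_{yy}$ have the same support. We put $\rho_s(A)=0$ if there is no such $\rho$.

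Clearly $\rho_s(A)\ge\rho_N(A)$. We write $r=N/M$ throughout, and $e_i$ denotes a standard basis vector.

## III. Exact Tolerance of Coprime Arrays

Let $2\le P<Q$ be coprime. The coprime array has $M=P+Q-1$ sensors, at the positions
$$\{0,P,\dots,(Q-1)P\}\cup\{0,Q,\dots,(P-1)Q\}.$$
On the uniform grid of $N=PQ$ spatial frequencies, the entry of $A$ for position $t$ and direction $k$ is $\exp(2\pi\mathrm i\,tk/N)$.

*Theorem 1:* This matrix has $\rho_N(A)=1/(2PQ-P-Q)$.

*Proof:* Put $m=P-1$, $n=Q-1$ and $\rho_0=1/(2mn+m+n)$, which is the claimed value. Identify $k$ with the cell $(a,b)=(k\bmod Q,\ k\bmod P)$ of a $Q\times P$ table. The two subarrays measure the discrete Fourier transforms of the row sums $u_a=\sum_bx_{ab}$ and the column sums $v_b=\sum_ax_{ab}$.

If $(a,b)$ is active, $\mathrm E(u_av_b^*)$ is its power plus $mn+m+n$ cross correlations. If it is inactive, at most $mn$ cross correlations remain. For $\rho<\rho_0$ we have $1-(mn+m+n)\rho>mn\rho$, so thresholding the real part recovers the support.

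For the converse, divide the cells other than $(0,0)$ into row zero $\mathcal R$, column zero $\mathcal C$, and the rest $\mathcal E$. Define
$$g=(1,-\tfrac1n,\dots,-\tfrac1n)^T\in\mathbb R^Q,\qquad z=g\otimes(1,-\tfrac1m,\dots,-\tfrac1m)^T,$$
$$\alpha=n+\frac{n-m}{2m},\qquad\beta=m-\frac{n-m}{2n}.$$
Let $w$ equal $1/2$ at $(0,0)$. On $\mathcal R,\mathcal C,\mathcal E$ let it equal $\rho_0\alpha$, $\rho_0\beta$ and $-\rho_0(m+n)/(2mn)$, respectively. Let $\Pi$ be the orthogonal projector onto the vectors in $\mathbb R^P$ with zero sum and zero entry at $b=0$. Put
$$\Delta=zw^T+wz^T-2\rho_0\alpha\,(gg^T\otimes\Pi).$$
Tables with zero row and column sums lie in the kernel of $A$, so $A\Delta A^H=0$. The diagonal entry of $\Delta$ at $(0,0)$ is 1. Its off-diagonal entries are as follows.

| Pair of distinct cells | Entry divided by $\rho_0$ |
|---|---|
| $(0,0)$ and any other | $\pm1$ |
| $\mathcal R,\mathcal R$ | $0$ |
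| $\mathcal R,\mathcal C$ | $-2$ |
| $\mathcal C,\mathcal C$ | $-2\beta/n$ |
| $\mathcal R,\mathcal E$, same column | $2-(m-1)/(mn)$ |
| $\mathcal R,\mathcal E$, different columns | $-(n-1)/(mn)$ |
| $\mathcal C,\mathcal E$ | $1/n+1/n^2$ |
| $\mathcal E,\mathcal E$, columns $b,b'$ | $-(m+n)/(mn)^2-2\alpha\Pi_{bb'}/n^2$ |

All have modulus at most 2, since $1\le m<n$, $0<\beta\le m$ and $\alpha|\Pi_{bb'}|\le n$.

Let $R'$ equal $\tau I-\Delta/2$ on the cells other than $(0,0)$, and zero elsewhere. Put $R=R'+\Delta$. For large $\tau$, both are scenes with correlations at most $\rho_0$. They have the same $R_{yy}$, and $(0,0)$ is active only in $R$. ■

If $P\to\infty$ and $Q/(P+Q)\to\theta$, Theorem 1 gives
$$r^2\rho_N(A)\to\tfrac12\theta(1-\theta).\tag{2}$$
Balanced arrays therefore reach $1/8$. General matrices reach it for other grid sizes as well.

*Theorem 2:* If $N\le M(M-1)$, some $M\times N$ matrix with columns of equal norm has $\rho_N(A)\ge1/(8(r+1)^2)$.

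*Proof:* Take a simple graph on $M$ vertices with $\lceil N/2\rceil$ edges and degrees differing by at most one. A graph minimizing the sum of squared degrees has this property. Its degrees are at most $r+1$.

Give each edge $u<v$ the columns $e_u+e_v$ and $e_u+\mathrm ie_v$, dropping one column if $N$ is odd. If their powers are $p,p'$, then $[R_{yy}]_{uv}$ equals $p-\mathrm ip'$ plus at most $(2r+2)^2$ terms of modulus at most $\rho$. Thresholding at $1/2$ succeeds when $(2r+2)^2\rho<1/2$. ■

## IV. The Limit for Arbitrary Matrices

We now show that no matrix does asymptotically better. We begin with two known normalizations, proved in the forms that we need.

*Lemma 1 (cf. [11]):* For $\epsilon>0$ there are $t_j\in[0,1]$, all but at most $\epsilon N$ of them equal to 1, such that the vectors $b_j=\sqrt{t_j}\,a_j$ satisfy $b_jb_j^H\preceq(\epsilon r)^{-1}\sum_kb_kb_k^H$.

*Proof:* For $\nu>0$, let $\ell_j(t)=t_ja_j^H(\nu I+\sum_kt_ka_ka_k^H)^{-1}a_j$. Maximize $\sum_jt_j$ over $t\in[0,1]^N$ subject to $\ell_j(t)\le1/(\epsilon r)$ for all $j$. Increasing $t_j$ increases no other $\ell_k$, so $t_j<1$ forces $\ell_j=1/(\epsilon r)$. As $\sum_j\ell_j\le M$, at most $\epsilon N$ indices have $t_j<1$.

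The constraints say that $b_jb_j^H\preceq(\epsilon r)^{-1}(\nu I+\sum_kb_kb_k^H)$. Take a convergent subsequence as $\nu\to0$. ■

*Lemma 2 (cf. [12]):* Let $z_1,\dots,z_n$ span a space of dimension at most $M$, and let $\epsilon>0$. There is a function $w\ge\epsilon$ with $\sum_kw(z_k)\le rM+\epsilon n$ such that every $z_i$ has a representation
$$z_i=\frac1r\sum_kg_kz_k,\qquad|g_k|\le w(z_i),\qquad\frac1r\sum_k|g_k|^2\le\frac{w(z_i)^2}{\epsilon}.$$

*Proof:* Let $\varphi(0)=0$ and $\varphi'(t)=1/\max(\epsilon,\sqrt t)$. Minimize
$$\frac1r\sum_k\varphi(z_k^HGz_k)-\log\det G$$
over positive definite $G$ on the span. The first term is nonnegative and grows at least like $\|G\|^{1/2}$, so a minimizer exists.

Put $w(z)=\max(\epsilon,\sqrt{z^HGz})$. Stationarity gives $\frac1r\sum_kz_kz_k^H/w(z_k)=G^{-1}$. Multiply by $G$, take traces, and use $w(z)\le\epsilon+z^HGz/w(z)$ to obtain the bound on the sum.

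Now take $g_k=z_k^HGz_i/w(z_k)$. Stationarity gives the representation and the identity $\frac1r\sum_kw(z_k)|g_k|^2=z_i^HGz_i$. Cauchy–Schwarz gives $|g_k|\le w(z_i)$. ■

Let $\kappa_\alpha$ be the projection of $\mathbb C$ onto the disc $|z|\le\alpha$, applied entrywise to vectors. Put $E_\alpha(z)=z^*\kappa_\alpha(z)=|z|\min(|z|,\alpha)$.

*Lemma 3:* For $\alpha>0$ and $a,b\in\mathbb C$,
$$|\kappa_\alpha(a+b)-\kappa_\alpha(a)-\kappa_\alpha(b)|\le4|a||b|/\alpha,\tag{3}$$
$$|E_\alpha(a+b)-E_\alpha(a)-E_\alpha(b)-2\,\mathrm{Re}(a^*b)|\le6|a||b|(|a|+|b|)/\alpha.\tag{4}$$

*Proof:* Both left sides vanish if $|a|+|b|\le\alpha$. Otherwise assume $|b|\le|a|$, so that $|a|>\alpha/2$. Since $\kappa_\alpha$ is 1-Lipschitz, the left side of (3) is at most $2|b|$.

For (4), use $|E_\alpha(a+b)-E_\alpha(a)|\le\big||a+b|^2-|a|^2\big|\le3|a||b|$ and $E_\alpha(b)\le|a||b|$. The left side is then at most $6|a||b|$. ■

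The following theorem is the central step.

*Theorem 3:* For every $\delta\in(0,1)$ there is a constant $C$ with the following property. If $N\ge CM$, every $A\in\mathbb C^{M\times N}$ has indices $l\ne l'$ and vectors $c,c'$, both vanishing at $l$ and $l'$, such that:

1. $a_l=Ac$ and $a_{l'}=Ac'$.
2. Each of $c,c'$ has at most $C(M+N/\sqrt M)$ nonzero entries and squared Euclidean norm at most $\delta$.
3. There are $\theta\in[\frac12,1]$ and vectors $\gamma,\zeta,\zeta'$ with disjoint supports such that
$$\|\gamma\|_\infty\le\theta,\qquad\|\zeta\|_\infty,\|\zeta'\|_\infty\le1-\theta,$$
$$\|rc-\gamma-\zeta\|_\infty\le\delta,\qquad\|rc'-\gamma-\zeta'\|_\infty\le\delta.$$

*Proof:* Fix $\epsilon\le\min(\delta/11,1/100)$ with $1/\epsilon$ an even integer. Put $L=\epsilon^{-1/2}$ and $\lambda=\epsilon^8$. Call the numbers $\epsilon,2\epsilon,\dots,3/2$ *levels*.

All constants in $O(\cdot)$ depend only on $\epsilon$. We take $\eta>0$ sufficiently small in terms of $\epsilon$, and then $r\ge\eta^{-2}$ sufficiently large in terms of both.

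**Step 1: Clipped representations.** Apply Lemma 1, and call $j$ *unchanged* if $t_j=1$. Linear relations do not depend on coordinates. We may therefore choose coordinates on $V=\mathrm{span}(b_j)$ in which
$$\frac1r\sum_jb_jb_j^H=I,\qquad\|b_j\|\le L.$$
For $f\in\mathbb C^N$ and $v\in V$, define
$$\|f\|_{(r)}^2=\frac1r\sum_j|f_j|^2,\qquad\mathcal Sf=\frac1r\sum_jf_jb_j,\qquad(\mathcal Tv)_j=b_j^Hv.$$
Then $\|\mathcal Tv\|_{(r)}=\|v\|$, $\|\mathcal Tv\|_\infty\le L\|v\|$ and $\|\mathcal Sf\|\le\|f\|_{(r)}$.

For each level $\alpha$, let
$$\Psi_\alpha(v)=\mathcal S\kappa_\alpha(\mathcal Tv)+\lambda v.$$
This is the gradient of the strongly convex function $\frac1r\sum_j\phi(|b_j^Hv|)+\frac\lambda2\|v\|^2$, where $\phi'(t)=\min(t,\alpha)$. Hence it is a bijection of $V$. Moreover,
$$v^H\Psi_\alpha(v)=\frac1r\sum_jE_\alpha(b_j^Hv)+\lambda\|v\|^2.\tag{5}$$
Define $v_{l,\alpha}=\Psi_\alpha^{-1}(b_l)$. By (5), $\|v_{l,\alpha}\|\le L/\lambda=O(1)$.

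**Step 2: Sunflowers.** Let $Y_l$ be the concatenation of $b_l$ and the vectors $v_{l,\alpha}$ for all levels. A *sunflower* is a set $U$ of $\lceil\eta^{-2}\rceil$ unchanged indices on which $\lfloor\|Y_l-Y_{l'}\|^2/\eta^2\rfloor$ is the same for all distinct pairs. Since $\|Y_l\|=O(1)$, Ramsey's theorem gives $n_0=n_0(\epsilon,\eta)$ such that any $n_0$ unchanged indices contain a sunflower.

Write $\mathrm{Av}$ for the average over $l\in U$, and decompose
$$b_l=\bar b+\xi_l,\qquad v_{l,\alpha}=\bar v_\alpha+\psi_{l,\alpha},$$
where bars denote averages. The real Gram matrix of the centered $Y_l$ is $-\frac12ZDZ$, where $D$ is the matrix of squared distances and $Z$ is the centering projector. Up to entries of size $\eta^2$, $D$ is a bounded multiple of $\mathbf 1\mathbf 1^T-I$. The Gram matrix therefore has norm $O(1+|U|\eta^2)=O(1)$. Testing against $h$ and $\mathrm ih$ gives, for every $h\in V$,
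$$\mathrm{Av}|\xi_l^Hh|^2+\mathrm{Av}|\psi_{l,\alpha}^Hh|^2=O(\eta^2)\|h\|^2.\tag{6}$$

In particular, $q_j:=\mathrm{Av}|b_j^H\psi_{l,\alpha}|^2=O(\eta^2)$ for every $j$. With $\circ$ denoting the entrywise product, it follows that
$$\mathrm{Av}\|f\circ\mathcal T\psi_{l,\alpha}\|_{(r)}^2=O(\eta^2)\|f\|_{(r)}^2\quad\text{for every }f.\tag{7}$$
By (3) and (7),
$$\mathrm{Av}\|b_l-\Psi_\alpha(\bar v_\alpha)-\Psi_\alpha(\psi_{l,\alpha})\|^2=O(\eta^2).$$

Since $\mathrm{Av}\,\psi_{l,\alpha}=0$ and $|\kappa_\alpha(z)-z|\le|z|^2/\alpha$, the $j$th entry of $\mathrm{Av}\,\kappa_\alpha(\mathcal T\psi_{l,\alpha})$ has modulus at most $q_j/\alpha$. Also $\frac1r\sum_jq_j=O(1)$, so $\|q\|_{(r)}=O(\eta)$. Hence $\|\mathrm{Av}\,\Psi_\alpha(\psi_{l,\alpha})\|=O(\eta)$. Together with the preceding display, this gives
$$\|\bar b-\Psi_\alpha(\bar v_\alpha)\|=O(\eta),\qquad\mathrm{Av}\|\xi_l-\Psi_\alpha(\psi_{l,\alpha})\|^2=O(\eta^2).\tag{8}$$

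Given levels $\alpha,\beta$, any $U'\subseteq U$ with $|U'|\ge\epsilon|U|/2$ contains distinct $l,l'$ such that:

- $\|\xi_k-\Psi_\beta(\psi_{k,\beta})\|=O(\eta)$ for $k=l,l'$;
- the three pairwise entrywise products of $\mathcal T\bar v_\alpha$, $\mathcal T\psi_{l,\beta}$ and $\mathcal T\psi_{l',\beta}$ have $\|\cdot\|_{(r)}$ norm $O(\eta)$.

Indeed, by (7) and (8), the sum of the squares of these five norms has average $O(\eta^2)$ over $U\times U$. Distinct pairs from $U'$ form at least a fraction $\epsilon^2/8$ of that set. We call such a pair *typical*.

**Step 3: Choice of the sunflower.** We find a sunflower, levels $\alpha,\beta$ and a typical pair with
$$\alpha\ge\tfrac12,\quad\alpha+\beta\le1+8\epsilon,\quad\|\bar v_\alpha\|\le\epsilon^{-6},\quad\|\psi_{l,\beta}\|,\|\psi_{l',\beta}\|\le2\epsilon^{-6}.\tag{9}$$

Call an unchanged index *light* if $\|v_{l,1/2}\|\le\epsilon^{-6}$, and *heavy* otherwise. If at least $\epsilon N$ indices are light, take a sunflower among them and $\alpha=\beta=1/2$. Then (9) holds. We may thus assume that at least $(1-2\epsilon)N$ indices are heavy.

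*(a) Covering by sunflowers with large centers.* Let $l$ be heavy. Put $v=v_{l,1/2}$ and $\tau=\|v\|/(4L)\ge1/2$. For $|z|\le\tau$ we have $|z|^2\le2\tau E_{1/2}(z)$. By (5), the entries of $\mathcal Tv$ of modulus at most $\tau$ contribute at most $2\tau L\|v\|=\|v\|^2/2$ to $\|\mathcal Tv\|_{(r)}^2$. No entry exceeds $L\|v\|$. Hence at least $\epsilon r/2$ indices $j$ satisfy
$$|b_j^Hv_{l,1/2}|>\epsilon^{-6}/(4L).\tag{10}$$

Among any $\epsilon N$ heavy indices, at least $\epsilon^2r/2\ge n_0$ therefore satisfy (10) with a common $j$. They contain a sunflower. For it, (6) and (10) give
$$\|\bar v_{1/2}\|\ge\epsilon^{-5}/4-O(\eta)>\epsilon^{-9/2}.\tag{11}$$
Repeating this, we cover at least $(1-3\epsilon)N$ indices by disjoint sunflowers satisfying (11).

*(b) Splitting the columns.* Replace each covered $b_l$ by the two vectors $\bar b$ and $\xi_l$, and keep the other $b_j$. This gives a family $(z_k)$ of at most $2N$ vectors, counted with repetition. We claim that, for every level $\alpha$ and every $v$ with $\|v\|\le2L/\lambda$,
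$$\frac1r\sum_kE_\alpha(z_k^Hv)\le\frac1r\sum_jE_\alpha(b_j^Hv)+O(\eta).\tag{12}$$

In one sunflower, put $a=\bar b^Hv$ and $\sigma^2=\mathrm{Av}|\xi_l^Hv|^2=O(\eta^2)$. The bilinear term of (4) averages to zero. Therefore
$$\mathrm{Av}\big[E_\alpha(a)+E_\alpha(\xi_l^Hv)-E_\alpha(b_l^Hv)\big]\le\frac6\alpha\big(|a|^2\sigma+|a|\sigma^2\big)\le\frac{9\sigma}{\alpha}\big(|a|^2+\sigma^2\big).$$
The right side is $O(\eta)\,\mathrm{Av}|b_l^Hv|^2$. Summing over the sunflowers proves (12).

*(c) Comparison with Lewis weights.* Apply Lemma 2 to $(z_k)$, so that $\sum_kw(z_k)\le(1+2\epsilon)N$. For a member $z$ of this family, a level $\alpha$, and $\|v\|\le2L/\lambda$, we claim that
$$w(z)\le\alpha\ \text{ and }\ \|z-\Psi_\alpha(v)\|=O(\eta)\quad\Longrightarrow\quad\|v\|\le\epsilon^{-9/2}.\tag{13}$$

If $|g|\le\alpha$, then $|g||u|\le E_\alpha(u)+|g|^2/4$ for all $u\in\mathbb C$. The representation of $z$ in Lemma 2 therefore gives
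$$|v^Hz|\le\frac1r\sum_kE_\alpha(z_k^Hv)+\frac{\alpha^2}{4\epsilon}.$$
Comparing with (5) and (12), we obtain $\lambda\|v\|^2\le9/(16\epsilon)+O(\eta)\le1/\epsilon$. This proves (13). By (8), (11) and (13), every sunflower in our cover has $w(\bar b)>1/2$.

*(d) Averaging.* Some sunflower $U$ in the cover has
$$\mathrm{Av}[w(\bar b)+w(\xi_l)]\le\frac{1+2\epsilon}{1-3\epsilon}\le1+6\epsilon.$$
By Markov's inequality, $w(\bar b)+w(\xi_l)\le1+7\epsilon$ on a subset $U'$ of size at least $\epsilon|U|/2$.

Round $w(\bar b)$ up to a level $\alpha$, and put $\beta=1+8\epsilon-\alpha$. Then $\beta\ge w(\xi_l)\ge\epsilon$ on $U'$, so $\beta$ is a level. Choose a typical pair in $U'$. Applying (13) to $\bar b$ at level $\alpha$, and to $\xi_l,\xi_{l'}$ at level $\beta$, proves (9).

**Step 4: Disjoint supports.** Put
$$\gamma_0=\kappa_\alpha(\mathcal T\bar v_\alpha),\qquad\zeta_0=\kappa_\beta(\mathcal T\psi_{l,\beta}),\qquad\zeta_0'=\kappa_\beta(\mathcal T\psi_{l',\beta}).$$
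We describe the construction for $l$. The one for $l'$ is identical and uses the same $\gamma_0$. By (8), (9) and typicality,
$$\|b_l-\mathcal S(\gamma_0+\zeta_0)\|\le3\epsilon^2+O(\eta).$$

Let $J$ consist of $l,l'$ and all indices where at least two of $\gamma_0,\zeta_0,\zeta_0'$ exceed $\epsilon$ in modulus. Typicality gives $|J|/r=O(\eta^2)$. Set all three vectors to zero on $J$. The new residual $u=b_l-\mathcal S(\gamma_0+\zeta_0)$ has norm at most $4\epsilon^2$.

The matrix $F=\frac1r\sum_{j\ne l,l'}b_jb_j^H$ satisfies $F\succeq I/2$. Define $g_j=b_j^HF^{-1}u$ for $j\ne l,l'$, and $g_l=g_{l'}=0$. Then $u=\mathcal Sg$, $\|g\|_{(r)}\le8\epsilon^2$ and $\|g\|_\infty\le8L\epsilon^2\le\epsilon$.

Let $\gamma,\zeta,\zeta'$ retain the entries of $\gamma_0,\zeta_0,\zeta_0'$ of modulus above $\epsilon$. Their supports are disjoint and have size $O(r)$. Collecting $g$ and the discarded entries of $\gamma_0,\zeta_0$ into $h$, we have
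$$b_l=\mathcal S(\gamma+\zeta+h),\qquad\|h\|_\infty\le3\epsilon,\qquad\|h\|_{(r)}=O(1).$$
All these vectors vanish at $l,l'$.

**Step 5: Sparsity.** By Cauchy–Schwarz, $\|h\|_1=O(r\sqrt M)$. Put $\omega=\min(3\epsilon,\eta r/\sqrt M)$. Fix the entries of $h$ that are zero or have modulus above $\omega$. Keep the phases of the others, and let their moduli vary in $[0,\omega]$ with $\mathcal Sh$ and $\|h\|_1$ held fixed.

This defines a nonempty polytope with at most $2M+1$ real equality constraints. At a vertex, at most $2M+1$ moduli lie strictly between $0$ and $\omega$. Replace $h$ by a vertex. Then
$$|\mathrm{Supp}(h)|\le2M+1+\frac{\|h\|_1}{\omega}=O\Big(\frac N{\sqrt M}+\frac M\eta\Big),$$
$$\|h\|_2^2\le O(r)+\omega\|h\|_1=O(\eta r^2).$$

Set $c_j=\sqrt{t_j}\,(\gamma+\zeta+h)_j/r$, and define $c'$ likewise. Since $l,l'$ are unchanged, assertion 1 holds. Assertion 2 follows from the last two bounds and the sizes of $\gamma,\zeta,\zeta'$.

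Finally, put $\theta=\min(\alpha,1)$. Clip $\gamma$ at $\theta$ and $\zeta,\zeta'$ at $1-\theta$. By (9), this changes each entry by at most $8\epsilon$. Multiplying their $j$th entries by $\sqrt{t_j}$ gives assertion 3, with error at most $11\epsilon\le\delta$. ■

We can now state the converse.

*Theorem 4:* For every $\delta>0$ there is a constant $C$ such that, whenever $N\ge s\ge C(M+N/\sqrt M)$, every $A\in\mathbb C^{M\times N}$ satisfies
$$\rho_s(A)\le\Big(\frac18+\delta\Big)\frac{M^2}{N^2}.\tag{14}$$
The two indistinguishable scenes can be chosen with the same number of sources and all powers in $[1,1+\delta]$.

*Proof:* Assume $\delta<1$, apply Theorem 3, and put $\Delta=cc^H-c'c'^H$. Up to an entrywise error of $2(2\delta+\delta^2)\le6\delta$, the matrix $r^2\Delta$ equals
$$\gamma(\zeta-\zeta')^H+(\zeta-\zeta')\gamma^H+\zeta\zeta^H-\zeta'\zeta'^H.$$
The four terms have disjoint supports. Their entries have modulus at most $\theta(1-\theta)\le1/4$, since $1-\theta\le\theta$.

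Let $T$ be the union of the supports of $c,c'$, and let $I_T$ be the coordinate projector onto $T$. Define
$$R=e_le_l^H+(1+\tfrac\delta2)I_T-\tfrac12\Delta,\qquad R'=e_{l'}e_{l'}^H+(1+\tfrac\delta2)I_T+\tfrac12\Delta.\tag{15}$$
Since $\|\Delta\|\le\delta$, these are scenes with powers in $[1,1+\delta]$. Their supports are $T\cup\{l\}$ and $T\cup\{l'\}$, which have size at most $s$ for a suitable $C$. Their correlations are at most $(1/8+3\delta)/r^2$. Finally,
$$A(R-R')A^H=a_la_l^H-a_{l'}a_{l'}^H-A\Delta A^H=0.$$
Replace $\delta$ by $\delta/3$. ■

*Remarks:*

1) **Generality.** Theorem 4 assumes no array geometry, column normalization or recovery algorithm. The constant $C$ comes from Ramsey's theorem and is very large, so the result is asymptotic.

2) **Range of support sizes.** Neither term in the lower bound on $s$ can be dropped. For $s\le M/2$, the range of $R_{yy}$ determines the support when any $M$ columns are independent, whatever the correlations.

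   For the second term, place $M=q+1$ sensors on a Singer difference set modulo $N=q^2+q+1$, where $q$ is a prime power [16]. Then $\|a_k\|^2=M$ and $|a_j^Ha_k|^2=q$ for $j\ne k$. The matrix $W_k=(a_ka_k^H-\frac qMI)/N$ has $a_j^HW_ka_j$ equal to 1 for $j=k$ and 0 otherwise. For $s\ge M$, summing the cross terms gives
   $$|\mathrm{tr}(W_kR_{yy})-p_k|\le\rho s^2(q+3\sqrt q)/N.$$
   Hence $\rho_s(A)\ge(\frac12-o(1))M/s^2$. At $s\sim N/\sqrt M$, this is asymptotically four times $M^2/(8N^2)$.

Combining Theorems 1, 2 and 4 gives the sharp threshold.

*Corollary 1:* If $s\le N\le M(M-1)$ and $s/(M+N/\sqrt M)\to\infty$, then
$$\sup_{A\in\mathbb C^{M\times N}}\rho_s(A)=\Big(\frac18+o(1)\Big)\frac{M^2}{N^2}.$$
For $M=P+Q-1$ and $N=PQ$, the coprime array attains this value when $Q/P\to1$ and $s/M^{3/2}\to\infty$.

Theorem 3 also settles the corresponding algebraic problem for cumulants of a fixed even order $d\ge4$. In this model a scene is a Hermitian matrix $K$ indexed by $(d/2)$-tuples, symmetric within its row tuple and within its column tuple. Its entries vanish unless all $d$ indices are active. Entries with all indices equal to one active index are at least 1, and all others have modulus at most $\rho$. The data are $A^{\otimes d/2}K(A^{\otimes d/2})^H$, and tolerance is defined as before.

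*Corollary 2:* In this model, if $s\le N$ and $s/(M+N/\sqrt M)\to\infty$, every matrix has tolerance at most
$$\Big(\frac{(d-1)^{d-1}}{2d^d}+o(1)\Big)\frac{M^d}{N^d}.$$
Coprime arrays with $N=PQ$ and $Q/P\to d-1$ attain this value.

*Proof:* Use (15) with $\Delta=(cc^H)^{\otimes d/2}-(c'c'^H)^{\otimes d/2}$. Replace every $e_je_j^H$, including those in $I_T$, by its tensor power. In the leading part of $r^d\Delta$, entries with all indices in the support of $\gamma$ cancel. Every other entry has at most one nonzero term, and that term contains a factor from $\zeta$ or $\zeta'$. Its modulus is at most $\theta^{d-1}(1-\theta)\le(d-1)^{d-1}/d^d$. This proves the upper bound.

For the coprime array, contract $K$ with $d-1$ copies of a row sum and one column sum. The result is the diagonal entry of their common cell plus fewer than $P^{d-1}Q$ cross terms. The tolerance is therefore at least $1/(2P^{d-1}Q)$, which has the stated asymptotic value. ■

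## V. Numerical Example

Table I evaluates the exact formula of Theorem 1. For balanced arrays the normalized tolerance approaches $0.125$. The last row shows the loss from imbalance described by (2).

**TABLE I. Exact tolerance of coprime arrays**

| $(P,Q)$ | $M$ | $N$ | $\rho_N(A)$ | $\rho_N(A)N^2/M^2$ |
|---|---|---|---|---|
| (10, 11) | 20 | 110 | 1/199 | 0.1520 |
| (100, 101) | 200 | 10,100 | 1/19,999 | 0.1275 |
| (1000, 1001) | 2000 | 1,001,000 | 1/1,999,999 | 0.1253 |
| (50, 151) | 200 | 7,550 | 1/14,899 | 0.0956 |

For the second array, the Kruskal rank condition in [1] allows at most 5,049 sources. At that size, (1) certifies no more than $4\times10^{-6}$. Theorem 1 identifies every support for correlations up to $5\times10^{-5}$.

## VI. Conclusion

For exact covariance data and $M+N/\sqrt M\ll s\le N\le M(M-1)$, the largest worst-case cross correlation compatible with support recovery is $(1/8+o(1))M^2/N^2$, in units of the power lower bound. Balanced coprime arrays attain it on their $PQ$-point grids by thresholding products of two beams. No matrix of the same size, with any decoder, improves the leading constant. We have not determined the rate of convergence in Theorem 4, or the optimal constant when $s$ is comparable to $N/\sqrt M$.
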